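\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\marg}{marg}

\title{A Reduction Principle for Finite Mechanisms:\\ Proper Equilibrium under Information Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With finitely many states and expected utility, every finite extensive-form mechanism has a finite static reduction with the following property. Each Bayes--Nash equilibrium outcome of the reduction is a limit of proper equilibrium outcomes of the original mechanism under vanishing information perturbations. Properness is imposed type by type. The perturbations leave utilities and the distribution of states unchanged, and they may include private randomizing signals. It follows that, when lotteries and mixed strategies are allowed, a social choice function is robustly implementable by a finite mechanism in undominated, sequential, normal-form perfect, or proper equilibrium if and only if a finite static mechanism implements it in Bayes--Nash equilibrium. The same equivalence holds for the worst-case value of any continuous objective. No condition is needed on the number of players, on transfers, or on the utility functions. Examples show that Bayesian monotonicity is not sufficient for robust implementation, and that the equivalence fails for uniform trembles and for full implementation of correspondences.
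\end{abstract}

\newpage

\section{Introduction}

Full implementation asks for a mechanism in which every equilibrium delivers the designer's objective. Under Nash or Bayes--Nash equilibrium this is demanding, and much of implementation theory proceeds by refining the solution concept. Three papers show that the gains from doing so can disappear when players' information is slightly misspecified. \citet{CE} treat undominated equilibrium and \citet{AFHKT} treat subgame perfection, both under complete information. \citet{BFM} treat sequential equilibrium under incomplete information. Each paper shows, for one refinement, that robustness brings back monotonicity as a necessary condition.

Two questions remain. First, can a different refinement do better? \citet{BFM} close with this question. Second, is a refinement of any robust use once monotonicity holds? It might well be. Monotonicity is not sufficient when the mechanism must be finite and mixed equilibria count \citep{J92}, and refinements are one of the main ways to remove unwanted equilibria without integer games \citep{JPS}.

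For finite mechanisms and social choice functions, we answer both questions in the negative for every solution concept between Bayes--Nash equilibrium (BNE) and proper equilibrium, with properness imposed type by type. This range contains undominated, subgame-perfect, perfect Bayesian, sequential, quasi-perfect, and normal-form perfect equilibrium. We assume finitely many states, a common prior, and expected utility, and we allow lotteries and mixed strategies. Information may be complete or incomplete, values may be interdependent, and transfers may or may not be available.

Theorem~\ref{thm:main} shows that every finite extensive-form mechanism has a \emph{reduction}: a static mechanism in which each player picks from a short list of mixed strategies of the original, and the designer plays out the choices. Every BNE outcome of this reduction is approximated by proper equilibria of the original mechanism under arbitrarily small information perturbations. So whatever the original mechanism robustly guarantees under a refinement, its reduction guarantees with no refinement. In particular, robust implementability coincides with BNE implementability by a finite static mechanism (Corollary~\ref{cor:equiv}). The corresponding statement holds for any continuous objective (Corollary~\ref{cor:value}). Our perturbations are those of \citet{BFM}, except that players may also receive independent private randomizing signals. Without these signals, robustness still implies implementability in pure BNE, and hence monotonicity over lotteries (Corollary~\ref{cor:simple}).

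The reason is that these refinements settle indifferences by reference to unlikely events. An information perturbation can give a likely type the same view of unlikely events as some other type. The likely type can then borrow the other type's behavior whenever it is a best reply. Earlier constructions borrow behavior from the desired equilibrium, which is why they arrive at monotonicity. We borrow from proper equilibria of auxiliary information structures that contain, in the limit, types with almost any belief about the state and about the other types. The behavior available for borrowing then includes a best reply to every belief about such behavior, so it forms a game in its own right. This game is the reduction.

Properness raises a further difficulty. The likely types must tremble too, and trembles of any size can break exact ties. We cancel their effect exactly, using pairs of rare types who tremble slightly more and slightly less than they otherwise would.

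Section~\ref{sec:example} gives a Bayesian monotone rule that a refinement implements but that no finite mechanism implements robustly. Sections~\ref{sec:setting} and~\ref{sec:pert} set up the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:limits} shows that the equivalence fails if all types must tremble at the same rate, or if the designer must attain every selection from a correspondence. Section~\ref{sec:disc} lists open questions. Proofs are in Appendix~\ref{sec:proofs}.

\subsection{Related literature}

Monotonicity is necessary for Nash implementation \citep{Maskin}, and Bayesian monotonicity is necessary for BNE implementation \citep{J91}. These conditions can be avoided with subgame perfection \citep{MR}, undominated equilibrium \citep{PS89,PS91}, or trembling-hand perfection \citep{Sj}.

The closest papers are the three on fragility cited above. The result of \citet{CE} requires strict or, more generally, hedonic preferences. \citet{BFM} also obtain a comparison with pure BNE implementability when there are at least three players and the environment is economic, by appealing to the sufficiency theorem of \citet{J91}. We build the static mechanism directly from the given one, so we need no sufficiency theorem. Their result concerns pure equilibria and covers correspondences, so it is not a special case of ours. The device of pooling a likely type with a rare event that justifies its off-path behavior comes from these three papers and from \citet{FKL}. In \citet{FKL}, rare types can have new payoff functions. Here they cannot, so part of the problem is to find out which behavior rare types can be induced to adopt.

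Robustness can be restored by weakening the goal to virtual implementation \citep{AM}, or by admitting only private-value perturbations \citep{CHKSW}. \citet{CKSX} study mixed Nash implementation by finite mechanisms, the problem to which our theorem leads, under complete information with transfers. \citet{TT} connect properness to a different robustness question, namely whether \emph{some} equilibrium of each nearby game is close to a given outcome.

Several ingredients of the proof have precedents. \citet{OT} obtain a fully implementing mechanism from the messages used on a rich type space. They study partial implementation that is continuous in belief hierarchies, and they arrive at rationalizability. \citet{Lipman} shows how little a common prior restricts the beliefs of rare types. Sets that contain a best reply to every belief over themselves are studied by \citet{Voorneveld}, and best replies to generic beliefs by \citet{KS}. Replacing a game by a smaller game of mixed strategies is also the idea of dual reduction \citep{My97}. These reductions of games do not say that every equilibrium of the smaller game can be made proper by changing information alone.

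\section{Motivating example}\label{sec:example}

An expert (player 1) observes a state $\theta\in\{0,1\}$, with both values equally likely. A client (player 2) has no private information. There are five decisions: projects $a^0$ and $a^1$, audited projects $\hat a^0$ and $\hat a^1$, and an outside option $o$. Utilities in state $\theta$ are
\[
\begin{array}{c|ccccc}
 & a^{\theta} & a^{1-\theta} & \hat a^{\theta} & \hat a^{1-\theta} & o\\ \hline
u_1 & 0 & 0 & -1 & -2 & 0\\
u_2 & 1 & 0 & -1 & -2 & 1
\end{array}.
\]
The designer wants $f(\theta)=a^\theta$. Consider the mechanism in which the expert reports $m\in\{0,1\}$ while the client chooses whether to audit. The decision is $\hat a^m$ if she audits and $a^m$ if she does not.

\subsection{Equilibria}

An audit always costs the client $2$, so she never audits. For the expert, truthful reporting is weakly dominant. The unique undominated equilibrium, which is also the unique proper equilibrium, therefore yields $f$.

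The rule $f$ is Bayesian monotone. If the expert lies with positive probability, the client strictly prefers $o$, and if he does not lie, she is indifferent. So no argument based on a failure of monotonicity applies to $f$.

Nevertheless, no finite static mechanism has $f$ as its only BNE outcome. Suppose that $\sigma$ is a BNE with outcome $f$. Let the expert in state $\theta$ instead play $(1-\eta)\sigma_1(\theta)+\eta\sigma_1(1-\theta)$, and let $m_2$ be a best reply for the client. Because there are finitely many messages, $m_2$ is also a best reply to $\sigma_1$ when $\eta>0$ is small. Against $\sigma_1$ it therefore gives her payoff $1$, so $(\sigma_1(\theta),m_2)$ yields only $a^\theta$ or $o$. In the new profile the expert thus gets $0$, his highest possible payoff. The new profile is a BNE, and it departs from $f$ with probability at least $\eta$.

\subsection{Perturbations}

Return to the audit mechanism. Let the expert see a signal in $\{0,1\}$, and let the client be either ordinary or suspicious. For $\e\in(0,1/2)$, the joint distribution is
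\[
\begin{array}{ccc|c}
\text{state} & \text{signal} & \text{client} & \text{probability}\\ \hline
1 & 1 & \text{ordinary} & 1/2\\
0 & 0 & \text{ordinary} & 1/2-\e\\
0 & 1 & \text{suspicious} & \e
\end{array}.
\]
Suppose that the suspicious client audits by mistake with probability $\delta$, and the ordinary client with probability $\delta^2$. The expert's report affects his payoff only if there is an audit. When $\delta<2\e$, an audit makes state $0$ the more likely state after either signal. Letting $\delta\to0$ gives a proper equilibrium in which he always reports $0$.

This perturbation defeats one mechanism. A designer could hope to do better with more stages or a more elaborate system of audits. Corollary~\ref{cor:equiv} shows that no finite design robustly implements $f$, even in proper equilibrium. If one did, its reduction would implement $f$ in BNE, which we have just seen is impossible.

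\section{Implementation setting}\label{sec:setting}

For any set $X$, let $\Delta(X)$ be the set of finitely supported distributions on $X$, and let $\one_x$ be the point mass at $x$. We write $\|\mu-\mu'\|=\sup_E|\mu(E)-\mu'(E)|$ for total variation distance.

\paragraph{Environment}
There are players $i=1,\dots,n$. Player $i$ has a finite set $\Theta_i$ of payoff types. The state space is a set $\Theta\subseteq\prod_i\Theta_i$ in which every payoff type occurs, and the prior $\pi$ has full support on $\Theta$. The setting of \citet{BFM} has $\Theta=\prod_i\Theta_i$. Complete information is the case in which each coordinate determines the state. There is a set $A$ of decisions, and player $i$ maximizes the expectation of $u_i\colon A\times\Theta\to\mathbf R$.

An \emph{outcome} is a distribution in $\Delta(\Theta\times A)$. A \emph{social choice function} (SCF) is a map $f\colon\Theta\to\Delta(A)$. We identify $f$ with the outcome $(\theta,a)\mapsto\pi(\theta)f(\theta)[a]$.

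\paragraph{Mechanisms}
A \emph{mechanism} is a finite extensive game form with perfect recall that assigns a lottery in $\Delta(A)$ to each terminal node. Moves need not be observed. A mechanism is \emph{static} if the players move once and simultaneously. Let $M_i$ be player $i$'s set of pure strategies in the game form, which we call \emph{plans}. Let $g\colon\prod_i\Delta(M_i)\to\Delta(A)$ be the multilinear map from mixed plans to lotteries, and write
\[
U_i(x,\theta)=\sum_a g(x)[a]\,u_i(a,\theta).
\]

\begin{defn}[Reduction]
A \emph{reduction} of a mechanism is a static mechanism in which each player $i$'s message set is a nonempty finite set $Y_i\subseteq\Delta(M_i)$, and the message profile $y$ yields the lottery $g(y)$.
\end{defn}

\paragraph{Equilibrium}
An \emph{information structure} $(T,P)$ consists of a finite set $T=\prod_iT_i$ of type profiles and a prior $P\in\Delta(\Theta\times T)$ under which each type has positive probability. The \emph{baseline} structure has $T_i=\Theta_i$ and the prior $\pi^\circ$ given by $\pi^\circ(\theta,\theta)=\pi(\theta)$. A strategy is a map $\sigma_i\colon T_i\to\Delta(M_i)$. The outcome of a profile $\sigma$ is the induced distribution of the state and the decision. Type $t_i$ ranks plans by
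\[
v_i(m_i,t_i\mid P,\sigma)=\sum_{\theta,\,t_{-i}}P(\theta,t_i,t_{-i})\,U_i\bigl(m_i,\sigma_{-i}(t_{-i}),\theta\bigr),
\]
which is its interim payoff multiplied by its probability. A profile is a BNE if each type uses only plans that maximize this expression.

\begin{defn}[Proper equilibrium]\label{def:proper}
A profile $\sigma$ is \emph{$\delta$-proper} if each $\sigma_i(t_i)$ has full support and
\[
v_i(m_i,t_i\mid P,\sigma)<v_i(m_i',t_i\mid P,\sigma)
\quad\Longrightarrow\quad
\sigma_i(t_i)[m_i]\le\delta\,\sigma_i(t_i)[m_i'].
\]
A \emph{proper equilibrium} is a limit of $\delta_k$-proper profiles with $\delta_k\to0$.
\end{defn}

This is the definition of \citet{My78}, applied to the game in which each type is a separate player. He shows that $\delta$-proper profiles exist for every $\delta\in(0,1)$, so proper equilibria exist. He also shows that they are normal-form perfect, so they are BNE in undominated strategies. In a finite extensive game with perfect recall, every proper equilibrium of the normal form has the same outcome as some quasi-perfect, and hence sequential, equilibrium \citep{vD,KM}. Treating types as separate players does not change the sequential equilibria.

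\begin{defn}[Intermediate solution concept]
A solution concept $R$ assigns a set of outcomes to each mechanism and information structure. It is \emph{intermediate} if this set always contains all proper equilibrium outcomes and contains only BNE outcomes.
\end{defn}

By the results just cited, all the concepts listed in the third paragraph of the introduction are intermediate. So is sequential equilibrium in undominated strategies.

\paragraph{BNE implementation}
A static mechanism \emph{BNE implements} $f$ if every BNE under the baseline, pure or mixed, has outcome $f$. It implements $f$ \emph{in pure BNE} if, under the baseline, it has a pure BNE and every pure BNE has outcome $f$.

When $\Theta=\prod_i\Theta_i$, a \emph{deception} is a profile $\alpha$ of maps $\alpha_i\colon\Theta_i\to\Theta_i$. Following \citet{J91}, with lotteries as the alternatives, we call $f$ \emph{Bayesian monotone} if for each deception with $f\circ\alpha\ne f$ there are a player $i$ and a map $\ell\colon\Theta_{-i}\to\Delta(A)$ with two properties. Some payoff type of $i$ strictly prefers $\ell\circ\alpha_{-i}$ to $f\circ\alpha$, and every payoff type of $i$ weakly prefers $f$ to $\ell$. Preferences here are interim preferences under $\pi$.

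\section{Information perturbations}\label{sec:pert}

Since we allow mixed strategies, we treat a private randomizing device as no change in information. Call $q=(q_i)_i$ a \emph{private randomization} if each $q_i$ maps $\Theta_i$ to $\Delta(T_i)$ and the distributions $q_i(\cdot\mid\theta_i)$, for $\theta_i\in\Theta_i$, have pairwise disjoint supports. Let
\[
(\pi\otimes q)(\theta,t)=\pi(\theta)\prod_iq_i(t_i\mid\theta_i).
\]
Under $\pi\otimes q$, each player observes their payoff type and the result of an independent private lottery.

\begin{defn}[Perturbation]
An information structure $(T,P)$ is an \emph{$\e$-perturbation} if $\marg_\Theta P=\pi$ and $\|P-\pi\otimes q\|\le\e$ for some private randomization $q$. It is \emph{simple} if each $q_i(\cdot\mid\theta_i)$ can be taken to be a point mass.
\end{defn}

The simple perturbations are those of \citet{BFM}. All perturbations retain a common prior, the state space, and the utility functions.

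\begin{defn}[Robust implementation]\label{def:robust}
A mechanism \emph{robustly $R$-implements} $f$ if for each $\eta>0$ there is an $\e>0$ such that every $R$-outcome under every $\e$-perturbation is within $\eta$ of $f$.
\end{defn}

The baseline is an $\e$-perturbation for every $\e$, so this definition includes exact implementation under the baseline.

\section{Reduction to Bayes--Nash equilibrium}\label{sec:main}

\begin{thm}[Reduction principle]\label{thm:main}
Every mechanism has a reduction $Y$, with $|Y_i|\le|M_i|+|\Theta_i|$ for each $i$, such that the following hold.
\begin{enumerate}
\item[(i)] Under the baseline, $Y$ has a pure BNE.
\item[(ii)] Let $b$ be any BNE of $Y$ under the baseline, and let $\e>0$. There is an $\e$-perturbation under which the original mechanism has a proper equilibrium whose outcome is within $\e$ of the outcome of $b$. If $b$ is pure, the perturbation can be taken to be simple.
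\end{enumerate}
\end{thm}

\begin{rem}[What the reduction preserves]
A reduction uses only decisions that the original mechanism uses, so it inherits constraints such as ex post budget balance and bounds on fines. The proof also shows that part (ii) holds, with the same $Y$, when $\pi$ is replaced by any other full-support prior on $\Theta$.
\end{rem}

The proof has three parts. First, we add types to the baseline one at a time, each much rarer than the last, so that every rational belief about the state and the other players' types is approximately held by some type. We take a proper equilibrium of each finite stage and pass to a limit. We do not know what these equilibria look like, and we do not need to. For each belief, some type's limit strategy is a best reply, and finitely many limit strategies suffice to supply all these best replies. Together with the limit strategies of the baseline types, they are the messages of $Y$. Every BNE of $Y$ therefore induces a BNE of the original mechanism.

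Second, given a BNE $b$ of $Y$, we create a \emph{main type} for each payoff type and each message that it sends. With high probability the main types meet one another and play $b$. With small probability the players are in one of the finite auxiliary structures, where a main type stands in for the auxiliary type whose strategy it has borrowed. Its behavior is optimal in both events.

Third, we make all types tremble. For each payoff type we add two \emph{correcting types}, and we shift a little prior probability from one to the other. A slight difference between their strategies then cancels the main types' trembles in every opponent's payoff. The shift also changes the correcting types' own payoffs. We give them beliefs so generic that this change leaves their entire ranking of plans intact.

In the other direction, the BNE outcomes of a finite mechanism are upper hemicontinuous at the baseline (Lemma~\ref{lem:uhc}). Combining the two directions gives an exact answer to the robust implementation problem.

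\begin{cor}[Equivalence]\label{cor:equiv}
Let $R$ be intermediate. An SCF is robustly $R$-implemented by some finite mechanism if and only if it is BNE implemented by some finite static mechanism.
\end{cor}

The designer need not be aiming at one SCF. An \emph{objective} is a real function $\Phi$ of the outcome that is continuous on $\Delta(\Theta\times A')$ for each finite $A'\subseteq A$. Examples are expected revenue, expected surplus, and minus the distance to a set of acceptable outcomes. The \emph{$R$-guarantee} of a mechanism is
\[
\lim_{\e\downarrow0}\ \inf\{\Phi(\mu):\mu\text{ is an $R$-outcome under some $\e$-perturbation}\}.
\]

\begin{cor}[Guarantees]\label{cor:value}
Let $R$ be intermediate, let $\Phi$ be an objective, and let $\phi\in\mathbf R$. Some finite mechanism has an $R$-guarantee of at least $\phi$ if and only if some finite static mechanism yields $\Phi\ge\phi$ in every BNE under the baseline.
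\end{cor}

Private randomization is used only to reproduce mixed equilibria of the reduction. Without it we obtain the following.

\begin{cor}[Simple perturbations]\label{cor:simple}
Let $R$ be intermediate. Suppose that a finite mechanism satisfies Definition~\ref{def:robust} for $f$ with attention restricted to simple perturbations. Then some finite static mechanism implements $f$ in pure BNE. In particular, if $\Theta=\prod_i\Theta_i$, then $f$ is Bayesian monotone.
\end{cor}

For SCFs, and with mixed equilibria admitted, this answers the question of \citet{BFM} about undominated equilibrium, using their perturbations. It gives the same answer for normal-form perfect and proper equilibrium.

\begin{rem}[The distribution of states]
\citet{BFM} also ask what happens if perturbations may change the distribution of states slightly. The corollaries are unaffected. Theorem~\ref{thm:main} holds the distribution fixed, and the proof of Lemma~\ref{lem:uhc} does not require it to be fixed.
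\end{rem}

\section{Limits of the equivalence}\label{sec:limits}

\subsection{Uniform trembles}

Properness compares the mistakes of a single type. It does not compare how often different types make mistakes, and the proof relies on this freedom. A \emph{uniformly perfect} equilibrium, in the spirit of \citet{HS}, is a limit as $\delta\to0$ of equilibria of the games in which every type must put probability at least $\delta$ on every plan. Such equilibria always exist and are normal-form perfect.

\begin{prop}[Uniform trembles]\label{prop:uniform}
In the audit mechanism of Section~\ref{sec:example}, every uniformly perfect equilibrium under every $\e$-perturbation has an outcome within $\e$ of $f$.
\end{prop}

No finite static mechanism BNE implements this $f$. So Corollary~\ref{cor:equiv} does not extend to every nonempty refinement of BNE.

\subsection{Correspondences}

Corollary~\ref{cor:value} covers a designer who wants all outcomes to lie in a closed set $F$. Full implementation of a correspondence also requires that every element of $F$ be an equilibrium outcome. The reduction cannot always meet this second requirement.

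\begin{prop}[Correspondences]\label{prop:scc}
There are an environment, a finite mechanism, and a correspondence, with set of selections $F$, such that the following hold. The set of proper equilibrium outcomes equals $F$ under the baseline and is contained in $F$ under every perturbation. The same is true of undominated equilibrium outcomes. No mechanism has $F$ as its set of BNE outcomes under the baseline.
\end{prop}

\section{Discussion}\label{sec:disc}

A designer who uses finite mechanisms, and who wants a guarantee that survives small errors about information, loses nothing by restricting attention to static mechanisms and BNE instead of any intermediate solution concept. A refinement can still improve the guarantee of a particular mechanism. But the designer can get the same improvement by restricting the strategies that the mechanism offers.

Several cases lie outside the theorem. It does not cover infinite mechanisms, strategic stability, or strict equilibrium. Nor does it cover extensive-form trembling-hand perfection in dynamic mechanisms, or properness in the ex ante normal form, since neither follows from Definition~\ref{def:proper}. Finally, under simple perturbations alone, we have shown that mixed BNE implementability is sufficient for robust implementation and that pure BNE implementability is necessary. We do not know the exact condition in that case.

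\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a mechanism, and let $\bar u>0$ bound every $|U_i|$. Inequalities between mixed plans are coordinatewise.

\paragraph{Constructing the auxiliary structures}
Let $S_i^0=\Theta_i$. At each date $h=1,2,\dots$, pick a player $i(h)$ and a distribution $\lambda^h\in\Delta(\Theta\times S^{h-1}_{-i(h)})$ with rational probabilities. Obtain $S^h$ from $S^{h-1}$ by giving player $i(h)$ one new type, $s^h$. Let
\[
S_i=\bigcup_hS_i^h,\qquad\Lambda_i=\Delta(\Theta\times S_{-i}).
\]
We arrange that, for each $i$, every rational element of $\Lambda_i$ is picked for player $i$ at some date. To do so, once $S^r$ is defined, reserve the dates $2^r,3\cdot2^r,5\cdot2^r,\dots$, all of which exceed $r$. Use them to enumerate, with repetitions allowed, the countably many pairs $(i,\lambda)$ with $\lambda$ rational and supported on $\Theta\times S^r_{-i}$. Each element of $\Lambda_i$ has finite support, so it is supported on such a set for some $r$.

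Give each type $s_i\in S_i$ a \emph{target} $\lambda(s_i)\in\Lambda_i$. The target of $s^h$ is $\lambda^h$. The target of $\theta_i\in S_i^0$ is its baseline belief $\pi^\circ(\cdot\mid\theta_i)$. For $r\ge2$, let $P^r\in\Delta(\Theta\times S^r)$ be proportional to
\begin{equation}\label{eq:aux}
\pi^\circ+\sum_{h=1}^r r^{-h}\,(\one_{s^h}\otimes\lambda^h)+r^{-r-1}\,\mathrm{unif}(\Theta\times S^r).
\end{equation}
The last term gives $P^r$ full support. Let $\sigma^r$ be a proper equilibrium of the mechanism under $(S^r,P^r)$. There are countably many types, so by a diagonal argument there is a subsequence of $r$ along which $\sigma_i^r(s_i)$ converges for every $i$ and every $s_i\in S_i$. Call the limit $\bar\sigma_i(s_i)$. From now on $r$ ranges over this subsequence. For $\lambda\in\Lambda_i$, define
\[
V_i(m_i,\lambda)=\sum_{\theta,\,s_{-i}}\lambda(\theta,s_{-i})\,U_i\bigl(m_i,\bar\sigma_{-i}(s_{-i}),\theta\bigr).
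\]

\begin{lem}[Limit play]\label{lem:limit}
For each type $s_i$ and plan $m_i$,
\[
\frac{v_i(m_i,s_i\mid P^r,\sigma^r)}{P^r(s_i)}\longrightarrow V_i(m_i,\lambda(s_i)).
\]
Every plan in $\supp\bar\sigma_i(s_i)$ maximizes $V_i(\cdot,\lambda(s_i))$.
\end{lem}

\begin{proof}
Consider the type $s^h$. In \eqref{eq:aux}, the terms before term $h$ give it no mass. Term $h$ gives it mass $r^{-h}$, and the later terms have total mass at most $r^{-h}/(r-1)$. So its conditional belief converges to $\lambda^h$ in total variation. The belief of a type in $S_i^0$ also converges to its target, because the terms other than $\pi^\circ$ have total mass at most $1/(r-1)$. Payoffs are bounded, and $\sigma^r_{-i}\to\bar\sigma_{-i}$ on the finite support of the target. This proves the first claim. A plan in $\supp\bar\sigma_i(s_i)$ is in $\supp\sigma_i^r(s_i)$ for all large $r$, so it is optimal for all large $r$. The second claim follows by taking limits.
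\end{proof}

\paragraph{Constructing the reduction}
Call two plans of player $i$ \emph{equivalent} if they give the same value of $V_i(\cdot,\lambda)$ for every $\lambda\in\Lambda_i$. Call $\lambda$ \emph{generic} if any two inequivalent plans give different values of $V_i(\cdot,\lambda)$, and call a type generic if its target is. For a generic type, the maximizers of $V_i(\cdot,\lambda(s_i))$ form exactly one equivalence class, which we call its \emph{optimal class}.

For each class that is the optimal class of some generic type, choose one such type. Let $G_i$ be the set of chosen types, and define
\[
Y_i=\{\bar\sigma_i(s_i):s_i\in G_i\cup S_i^0\}.
\]
Then $|Y_i|\le|M_i|+|\Theta_i|$. For each $y_i\in Y_i$, fix a type $s(y_i)\in G_i\cup S_i^0$ with $\bar\sigma_i(s(y_i))=y_i$.

By Lemma~\ref{lem:limit}, applied to the types in $S^0$, the profile in which each $\theta_i$ plays $\bar\sigma_i(\theta_i)$ is a BNE of the original mechanism under the baseline. It is therefore a pure BNE of $Y$. This proves part (i).

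\begin{lem}[Best replies]\label{lem:br}
The set $G_i$ is nonempty. For every $\lambda\in\Lambda_i$, some $y_i\in Y_i$ is supported on maximizers of $V_i(\cdot,\lambda)$.
\end{lem}

\begin{proof}
By linearity, any two inequivalent plans give different values at some point mass. Let $E\subseteq\Theta\times S_{-i}$ be a finite set that contains $\supp\lambda$ and one such point for each inequivalent pair. The nongeneric elements of $\Delta(E)$ are the zeros of finitely many linear functions, none of which vanishes on all of $\Delta(E)$. So the generic elements are open and dense in $\Delta(E)$, and $\lambda$ is the limit of a sequence of rational generic elements. Each is the target of some type, so $G_i\ne\varnothing$. Along a subsequence these types have the same optimal class $C$. By continuity, the plans in $C$ maximize $V_i(\cdot,\lambda)$. If $s_i\in G_i$ is the type chosen for $C$, then $\bar\sigma_i(s_i)$ is supported on $C$ by Lemma~\ref{lem:limit}.
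\end{proof}

Now fix a BNE $b$ of $Y$ under the baseline. Let $b_i(y_i\mid\theta_i)$ be the probability that $\theta_i$ sends $y_i$, and define
\[
\bar b_i(\theta_i)=\sum_{y_i}b_i(y_i\mid\theta_i)\,y_i,\qquad
w_i(m_i,\theta_i)=\sum_{\theta_{-i}:\,\theta\in\Theta}\pi(\theta)\,U_i\bigl(m_i,\bar b_{-i}(\theta_{-i}),\theta\bigr).
\]
Draw $\theta$ from $\pi(\cdot\mid\theta_i)$, and draw each $y_j$ independently from $b_j(\cdot\mid\theta_j)$. If $\lambda\in\Lambda_i$ is the distribution of $(\theta,(s(y_j))_{j\ne i})$, then $w_i(\cdot,\theta_i)$ is a positive multiple of $V_i(\cdot,\lambda)$. This has two consequences.
\begin{enumerate}
\item[(W1)] Equivalent plans give the same value of $w_i(\cdot,\theta_i)$.
\item[(W2)] If $b_i(y_i\mid\theta_i)>0$, every plan in $\supp y_i$ maximizes $w_i(\cdot,\theta_i)$ over $M_i$.
\end{enumerate}
For (W2), note that by Lemma~\ref{lem:br} some message attains the maximum over $M_i$. Hence every optimal message does.

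\paragraph{Fixing one auxiliary structure}
For each player $i$, fix a generic type $e_i\in G_i$. By Lemma~\ref{lem:limit} and the definition of $\bar\sigma$, we can fix $r$ so large that, for every $i$:
\begin{itemize}
\item $G_i\subseteq S_i^r$;
\item $\supp y_i\subseteq\supp\sigma_i^r(s(y_i))$ for each $y_i\in Y_i$;
\item inequivalent plans give different values of $v_i(\cdot,e_i\mid P^r,\sigma^r)$.
\end{itemize}
Let $(\tau^k)_{k\ge1}$ be a sequence of $\delta_k$-proper profiles under $(S^r,P^r)$, with $\delta_k\to0$ and $\tau^k\to\sigma^r$. Write $v_i^k(m_i,s_i)=v_i(m_i,s_i\mid P^r,\tau^k)$. After discarding finitely many terms, we have $\delta_k<1$, and there are constants $L\ge1$ and $\kappa>0$ such that the following hold for all $k$, $i$, and $y_i\in Y_i$.
\begin{enumerate}
\item[(A1)] $y_i\le L\,\tau_i^k(s(y_i))$.
\item[(A2)] Every plan in $\supp y_i$ maximizes $v_i^k(\cdot,s(y_i))$.
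\item[(A3)] $|v_i^k(m_i,e_i)-v_i^k(m_i',e_i)|\ge\kappa$ whenever $m_i$ and $m_i'$ are inequivalent.
\end{enumerate}
Indeed, $\tau_i^k(s(y_i))$ gives each plan in $\supp y_i$ a probability bounded away from zero, while it gives each suboptimal plan a probability of at most $\delta_k$. This yields (A1) and (A2). Property (A3) follows from the choice of $r$ by continuity.

\paragraph{Constructing the perturbation}
Let $T_i$ be the disjoint union of three sets of types. Each type $t_i$ has a \emph{parent} $p(t_i)\in S_i^r$.
\begin{itemize}
\item The \emph{background types} are the elements $s_i\in S_i^r$. Each is its own parent.
\item The \emph{main types} are the pairs $(\theta_i,y_i)$ with $b_i(y_i\mid\theta_i)>0$. The parent of $(\theta_i,y_i)$ is $s(y_i)$.
\item The \emph{correcting types} are $(\theta_i,+)$ and $(\theta_i,-)$, for $\theta_i\in\Theta_i$. Their parent is $e_i$.
\end{itemize}
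Let $N_i(s_i)$ be the set of main and correcting types with parent $s_i$. Let $J$ be the largest size of these sets, and put $\gamma=1/(2J(L+1))$. Define the weight $\rho_i(t_i)=\gamma$ for main and correcting types, and
\[
\rho_i(s_i)=1-\gamma|N_i(s_i)|\in[1/2,1]
\]
for background types. The weights of the types with a given parent sum to one. Hence
\[
Q(\theta,t)=P^r\bigl(\theta,p(t_1),\dots,p(t_n)\bigr)\prod_i\rho_i(t_i)
\]
is a probability distribution with full support on $\Theta\times T$.

Define a private randomization by $q_i((\theta_i,y_i)\mid\theta_i)=b_i(y_i\mid\theta_i)$. If $b$ is pure, each $q_i(\cdot\mid\theta_i)$ is a point mass. For $\omega\in(0,1)$, define the signed kernels
\[
z_i(\cdot\mid\theta_i)=q_i(\cdot\mid\theta_i)+\omega^2\bigl(\one_{(\theta_i,+)}-\one_{(\theta_i,-)}\bigr),
\]
and let
\[
Q^\omega(\theta,t)=(1-\omega)\,\pi(\theta)\prod_iz_i(t_i\mid\theta_i)+\omega\,Q(\theta,t).
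\]
Each $z_i(\cdot\mid\theta_i)$ sums to one, so $Q^\omega$ does too. The first term is at least $-\omega^2$, and the second is at least $\omega\min Q$. Take $\omega$ small enough that
\begin{equation}\label{eq:omega}
\omega<\min Q\qquad\text{and}\qquad 2\bar u\,\omega<\gamma\kappa.
\end{equation}
Then $Q^\omega$ is a probability distribution with full support. None of $T$, $Q$, $q$, $\gamma$, and $\kappa$ depends on $\omega$, and $Q^\omega\to\pi\otimes q$ as $\omega\to0$.

\paragraph{Constructing the trembles}
We first specify the payoffs that each type is to face, and then choose strategies that generate them. Let
\begin{equation}\label{eq:W}
W_i^k(m_i,t_i)=\omega\,\rho_i(t_i)\,v_i^k(m_i,p(t_i))+(1-\omega)\sum_{\theta_i}z_i(t_i\mid\theta_i)\,w_i(m_i,\theta_i).
\end{equation}

\begin{lem}[Rankings]\label{lem:rank}
For a main type $t_i=(\theta_i,y_i)$, every plan in $\supp y_i$ maximizes $W_i^k(\cdot,t_i)$. For any other type $t_i$, the functions $W_i^k(\cdot,t_i)$ and $v_i^k(\cdot,p(t_i))$ induce the same weak order on $M_i$.
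\end{lem}

\begin{proof}
For a main type, \eqref{eq:W} is a positive combination of $v_i^k(\cdot,s(y_i))$ and $w_i(\cdot,\theta_i)$. Apply (A2) and (W2). For a background type, the second term of \eqref{eq:W} is zero. For a correcting type,
\[
W_i^k(\cdot,(\theta_i,\pm))=\omega\gamma\,v_i^k(\cdot,e_i)\pm(1-\omega)\,\omega^2\,w_i(\cdot,\theta_i).
\]
Between equivalent plans, the second term does not vary, by (W1). Between inequivalent plans, the first term varies by at least $\omega\gamma\kappa$, by (A3), and the second by at most $2\bar u\omega^2$. By \eqref{eq:omega}, the first term decides the comparison.
\end{proof}

We now define a profile $x^k$ on $T$. Let
\[
\eta_k=\frac{\omega^2}{k}\,\min\bigl\{\tau_i^k(s_i)[m_i]:1\le i\le n,\ s_i\in S_i^r,\ m_i\in M_i\bigr\}\in(0,1).
\]
For a main type $t_i=(\theta_i,y_i)$, let $\nu_i^k(t_i)$ be the mixed plan that gives $m_i$ a probability proportional to $\delta_k^{\,j}$, where $j$ is the number of plans strictly better than $m_i$ under $W_i^k(\cdot,t_i)$. Set
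\[
x_i^k(t_i)=(1-\eta_k)\,y_i+\eta_k\,\nu_i^k(t_i).
\]
The average tremble of the main types associated with $\theta_i$ is
\[
d_i^k(\theta_i)=\sum_{y_i:\,b_i(y_i\mid\theta_i)>0}b_i(y_i\mid\theta_i)\,\bigl(x_i^k(\theta_i,y_i)-y_i\bigr).
\]
For the correcting types, and then for the background types, set
\begin{align*}
x_i^k(\theta_i,\pm)&=\tau_i^k(e_i)\mp\frac{d_i^k(\theta_i)}{2\omega^2},\\
x_i^k(s_i)&=\frac1{\rho_i(s_i)}\Bigl(\tau_i^k(s_i)-\gamma\sum_{t_i\in N_i(s_i)}x_i^k(t_i)\Bigr).
\end{align*}

\begin{lem}[Properness]\label{lem:proper}
The profile $x^k$ is $4\delta_k$-proper under $(T,Q^\omega)$.
\end{lem}

\begin{proof}
\emph{The strategies are well defined.} Main types play full-support mixed plans by construction. The coordinates of $d_i^k(\theta_i)$ sum to zero and are at most $\eta_k$ in absolute value. So the coordinates of $x_i^k(\theta_i,\pm)$ sum to one, and the choice of $\eta_k$ gives
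\[
\tfrac12\tau_i^k(e_i)\le x_i^k(\theta_i,\pm)\le\tfrac32\tau_i^k(e_i).
\]
By this bound, (A1), and the choice of $\eta_k$, each $t_i\in N_i(s_i)$ satisfies $x_i^k(t_i)\le(L+1)\tau_i^k(s_i)$. By the choice of $\gamma$, the term in parentheses in the definition of $x_i^k(s_i)$ therefore lies between $\frac12\tau_i^k(s_i)$ and $\tau_i^k(s_i)$. Its coordinates sum to $\rho_i(s_i)\in[1/2,1]$. Thus every background or correcting type plays a mixed plan satisfying
\begin{equation}\label{eq:bounds}
\tfrac12\,\tau_i^k(p(t_i))\le x_i^k(t_i)\le2\,\tau_i^k(p(t_i)).
\end{equation}
In particular, these mixed plans have full support.

\emph{The payoffs are given by \eqref{eq:W}.} The definitions imply, for every $j$, $s_j\in S_j^r$, and $\theta_j$, that
\[
\sum_{t_j:\,p(t_j)=s_j}\rho_j(t_j)\,x_j^k(t_j)=\tau_j^k(s_j)
\]
and
\[
\sum_{t_j}z_j(t_j\mid\theta_j)\,x_j^k(t_j)=\bar b_j(\theta_j)+d_j^k(\theta_j)-d_j^k(\theta_j)=\bar b_j(\theta_j).
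\]
The function $U_i$ is multilinear. So the first identity gives
\[
\sum_{\theta,\,t_{-i}}Q(\theta,t)\,U_i\bigl(m_i,x_{-i}^k(t_{-i}),\theta\bigr)=\rho_i(t_i)\,v_i^k(m_i,p(t_i)),
\]
and the second gives
\[
\sum_{\theta,\,t_{-i}}\pi(\theta)\prod_jz_j(t_j\mid\theta_j)\;U_i\bigl(m_i,x_{-i}^k(t_{-i}),\theta\bigr)=\sum_{\theta_i}z_i(t_i\mid\theta_i)\,w_i(m_i,\theta_i).
\]
Hence $v_i(m_i,t_i\mid Q^\omega,x^k)=W_i^k(m_i,t_i)$.

\emph{Worse plans are much less likely.} Suppose that $W_i^k(m_i,t_i)<W_i^k(m_i',t_i)$. If $t_i=(\theta_i,y_i)$ is a main type, then $y_i[m_i]=0$ by Lemma~\ref{lem:rank}. Strictly more plans are better than $m_i$ than are better than $m_i'$. Therefore
\[
x_i^k(t_i)[m_i]=\eta_k\,\nu_i^k(t_i)[m_i]\le\delta_k\,\eta_k\,\nu_i^k(t_i)[m_i']\le\delta_k\,x_i^k(t_i)[m_i'].
\]
For any other type, Lemma~\ref{lem:rank} shows that the parent strictly prefers $m_i'$ to $m_i$ under $\tau^k$. Since $\tau^k$ is $\delta_k$-proper, \eqref{eq:bounds} gives
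\[
x_i^k(t_i)[m_i]\le2\,\tau_i^k(p(t_i))[m_i]\le2\delta_k\,\tau_i^k(p(t_i))[m_i']\le4\delta_k\,x_i^k(t_i)[m_i'].\qedhere
\]
\end{proof}

\paragraph{Restoring the distribution of states}
Write $Q^\omega(\theta)$ for the marginal probability of $\theta$, and let
\[
\xi=(1-\omega)\min_\theta\frac{\pi(\theta)}{Q^\omega(\theta)}.
\]
Give each player one more type, $*$. Define $\hat Q^\omega$ to equal $\xi Q^\omega$ on $\Theta\times T$, to give probability $\pi(\theta)-\xi Q^\omega(\theta)>0$ to each $(\theta,*,\dots,*)$, and to vanish elsewhere. Then $\marg_\Theta\hat Q^\omega=\pi$. As $\omega\to0$, we have $\xi\to1$ and hence $\hat Q^\omega\to\pi\otimes q$. Fix $\omega$ satisfying \eqref{eq:omega} and $\|\hat Q^\omega-\pi\otimes q\|\le\e$. This gives an $\e$-perturbation, which is simple if $b$ is pure.

The payoffs of the types in $T$ are multiplied by $\xi>0$ and are otherwise unchanged. The types $*$ play a separate finite game, which has a $\delta_k$-proper profile for each $k$. Combining these profiles with $x^k$ and passing to a convergent subsequence yields a proper equilibrium $x$ under $\hat Q^\omega$. Since $\eta_k\to0$, each main type $(\theta_i,y_i)$ plays $y_i$ in $x$.

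If states and types were drawn from $\pi\otimes q$, the profile $x$ would generate exactly the outcome of $b$. Applying the same stochastic map to two distributions does not increase their total variation distance. So the outcome of $x$ under $\hat Q^\omega$ is within $\e$ of the outcome of $b$. This proves part (ii). \qed

\subsection{Proofs of the corollaries}

The next lemma is standard. \citet{BFM} record the version for pure equilibria and simple perturbations.

\begin{lem}[Upper hemicontinuity]\label{lem:uhc}
Fix a mechanism. For each $\eta>0$ there is an $\e>0$ such that every BNE outcome under every $\e$-perturbation is within $\eta$ of some BNE outcome under the baseline.
\end{lem}

\begin{proof}
Let $\e_k\to0$, and let $\sigma^k$ be a BNE under an $\e_k$-perturbation $(T^k,P^k)$ with private randomization $q^k$. It suffices to show that a subsequence of the outcomes converges to a baseline BNE outcome. Define a baseline profile by
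\[
\beta_i^k(\theta_i)=\sum_{t_i}q_i^k(t_i\mid\theta_i)\,\sigma_i^k(t_i),
\]
and pass to a subsequence along which $\beta^k\to\beta$. The outcome of $\sigma^k$ under $\pi\otimes q^k$ is the baseline outcome of $\beta^k$. So the outcomes of $\sigma^k$ under $P^k$ converge to the outcome of $\beta$.

Fix $i$, $\theta_i$, and $m_i$. Suppose that all types in $\supp q_i^k(\cdot\mid\theta_i)$ switch to $m_i$. Player $i$'s ex ante gain is at most $0$ under $P^k$, so it is at most $4\bar u\e_k$ under $\pi\otimes q^k$. Because the supports are disjoint, the latter gain equals the ex ante gain when $\theta_i$ switches from $\beta_i^k(\theta_i)$ to $m_i$ against $\beta^k_{-i}$ under the baseline. Taking limits shows that $\beta$ is a BNE.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:value}]
Suppose that a mechanism has an $R$-guarantee of at least $\phi$, and let $Y$ be its reduction from Theorem~\ref{thm:main}. Each baseline BNE outcome of $Y$ is a limit of proper equilibrium outcomes under $\e$-perturbations with $\e\to0$. These are $R$-outcomes, so by continuity the limit satisfies $\Phi\ge\phi$.

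Conversely, suppose that a static mechanism yields $\Phi\ge\phi$ in every baseline BNE. It uses finitely many decisions, so $\Phi$ is uniformly continuous on its possible outcomes. Every $R$-outcome is a BNE outcome. By Lemma~\ref{lem:uhc}, its $R$-guarantee is at least $\phi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
Apply Corollary~\ref{cor:value} with $\Phi(\mu)=-\|\mu-f\|$ and $\phi=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:simple}]
Let $Y$ be the reduction from Theorem~\ref{thm:main}. It has a pure BNE $b$. The outcome of each pure BNE is a limit of $R$-outcomes under vanishing simple perturbations, so it equals $f$. Thus $Y$ implements $f$ in pure BNE.

The rest is the argument of \citet{J91}. If $f\circ\alpha\ne f$, then $b\circ\alpha$ is not a BNE of $Y$, so some payoff type of some player $i$ has a profitable deviation $y_i$. Put $\ell(\theta_{-i})=g(y_i,b_{-i}(\theta_{-i}))$. That payoff type strictly prefers $\ell\circ\alpha_{-i}$ to $f\circ\alpha$. Every payoff type of $i$ weakly prefers $f$ to $\ell$, because $b$ is a BNE.
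\end{proof}

\subsection{Proof of Proposition~\ref{prop:uniform}}

Fix an $\e$-perturbation $(T,P)$ with private randomization $q$. When every plan must have probability at least $\delta$, each type of the client audits with probability exactly $\delta$. The interim payoff of the expert's type $t_1$ from report $m$ is then
\[
-\delta\bigl(1+P(\theta\ne m\mid t_1)\bigr).
\]
So in a uniformly perfect equilibrium there is no audit, and the expert's strategy minimizes the probability that his report differs from the state. One available strategy reports $\theta$ whenever $t_1\in\supp q_1(\cdot\mid\theta)$. It never errs under $\pi\otimes q$, so it errs with probability at most $\e$ under $P$. Hence the equilibrium decision differs from $a^\theta$ with probability at most $\e$. Since $\marg_\Theta P=\pi$, the outcome is within $\e$ of $f$. \qed

\subsection{Proof of Proposition~\ref{prop:scc}}

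Keep the states, information, and audit mechanism of Section~\ref{sec:example}. Delete $o$ and change the utilities as follows. Both players get $0$ from $a^0$ and from $a^1$ in both states. Both get $-1$ from $\hat a^0$ and from $\hat a^1$, except that the expert gets $-2$ from $\hat a^0$ in state $1$. Let $F$ be the set of SCFs that choose $a^1$ in state $1$ and any lottery over $\{a^0,a^1\}$ in state $0$.

Under any information structure, auditing is strictly dominated. Report $0$ is weakly dominated for each type of the expert that assigns positive probability to state $1$. So under every perturbation, every undominated equilibrium outcome lies in $F$, and hence so does every proper equilibrium outcome. Under the baseline, the expert in state $0$ is indifferent between the reports whatever the client does. Every mixture by this type is therefore part of a proper equilibrium, and every element of $F$ is attained.

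Now suppose that some mechanism has $F$ as its set of baseline BNE outcomes. Then it has a BNE $\sigma$ that yields $a^\theta$ in each state $\theta$. Let the expert play $\sigma_1(0)$ in both states while the client plays $\sigma_2$. The decision is always $a^0$, which gives both players their highest utility. This profile is a BNE whose outcome is not in $F$, a contradiction. \qed

\end{document}
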